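# Iterative Synthesis of Threshold Functions with Gaussian Weights in $O(n/\log n)$ Steps

Claude

*Autonomous unpublished manuscript*

### INTRODUCTION

Let $x=(x_1,\dots,x_n)$ range over the cube $\{-1,1\}^n$, and let $\operatorname{Sgn}z$ equal $1$, $0$ or $-1$ as $z$ is positive, zero or negative. A function $\phi$ from the cube to $\{-1,1\}$ is a self-dual threshold function if $\phi(x)=\operatorname{Sgn}(v\cdot x)$ for some vector $v$, called a realization of $\phi$. A nonzero threshold can be treated as the weight of one more variable.

Write $\langle f\rangle$ for the average of $f$ over the cube, and use the inner product $\langle fg\rangle$. Let $P$ be the projection on a subspace $M$. Wong and Eisenberg [1] introduced the error-correcting procedure

$$f_0=P\phi,\qquad f_{m+1}=f_m+a_mP[\phi-\operatorname{Sgn}f_m].\tag{1}$$

Their main theorem states that, with gains $a_m=1$, the procedure terminates with $\operatorname{Sgn}f_m=\phi$ whenever $\phi$ is the sign of some element of $M$. They also allow variable gains. Unless otherwise stated, $M$ will be the space of linear functions $v\cdot x$.

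The number of steps guaranteed by their proof, as by Novikoff's [2], is at least inversely proportional to the square of the margin of separation. For most weight vectors the margin is exponentially small. Yet the six-variable trials reported in [1] never took more than 12 steps.

We bound the number of steps when $\phi(x)=\operatorname{Sgn}(w\cdot x)$ and the weights $w_i$ are independent, identically distributed, centered Gaussian variables. Equivalently, the direction of $w$ is uniformly distributed. For fixed $\epsilon>0$ and large $n$, the results are as follows.

(a) With probability at least $1-\epsilon$, the procedure with unit gain errs at only polynomially many of the $2^n$ vertices after $(2+\epsilon)n/\log_2n$ steps (Theorem 1).

(b) There is a sequence of gains, independent of $\phi$ and taking three values, with which (1) terminates in an exact realization within $(2+\epsilon+o(1))n/\log_2n$ steps, with probability tending to one. With these gains the procedure still terminates in every case covered by the theorem of [1] (Theorem 2).

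For these functions an exponential bound is thus replaced by a sublinear one. The new bound is also smaller than the $O(n^2\log n)$ corrections guaranteed by cutting-plane procedures [3], although that guarantee holds for every threshold function. We show that no procedure which learns of one vertex per step can match it. Only steps are counted: each step of (1) involves a sum over the whole cube.

Throughout, $w_i$ has variance $1/n$, so that $y=w\cdot x$ is standard normal for each $x$. The symbols $E$ and $\Pr$ refer to $w$. Constants $c,C>0$ may change from line to line, and $n$ is sufficiently large. We write $|v|$ for Euclidean length, and $\|\cdot\|$ for the norm of a function on the cube or the operator norm of a matrix.

### HERMITE-WALSH REPRESENTATION OF THE CORRECTION

Let $\chi(v)=\langle x\operatorname{Sgn}(v\cdot x)\rangle$, the vector of Chow parameters [4]. With $f_m=v_m\cdot x$, procedure (1) reads

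$$v_0=\chi(w),\qquad v_{m+1}=v_m+a_m[\chi(w)-\chi(v_m)].\tag{2}$$

The map $\chi$ is piecewise constant. We shall show that near $w$, down to distances of about $2^{-n}$, it nevertheless behaves like a smooth map with derivative

$$H=\beta(I-ww^{\mathsf T}),\qquad \beta=\sqrt{2/\pi}.$$

Let $p$ be the standard normal density and $h_k$ the orthonormal Hermite polynomials. We use the classical facts

$$|h_kp|\le1,\qquad (h_kp)'=-\sqrt{k+1}\,h_{k+1}p.\tag{3}$$

Let $Q_d$ be the projection on the span of the Walsh functions $x^S=\prod_{i\in S}x_i$ with $|S|\le d$. Let $q_k(d)$ be the probability that simple random walk on the cube is within Hamming distance $d$ of its starting point after $k$ steps.

**LEMMA 1.** *If $\psi=\sum c_kh_k\in L^2(p)$, then*

$$E\|Q_d\psi(y)\|^2=\sum_kc_k^2q_k(d).\tag{4}$$

*Furthermore:*

(a) *$q_k(2)\le C/n$ for $k\ge3$.*

(b) *For fixed $\delta<1$ there is an integer $A$ such that $q_k(d)\le n^{-10d}$ for $1\le d\le n^\delta$ and $k\ge Ad$.*

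(c) *$q_k(d)\le3(n+1)^d2^{-n}$ for $k>n^2$.*

PROOF. Put $\rho=x\cdot x'/n$. Then $E\psi(w\cdot x)\psi(w\cdot x')=\sum c_k^2\rho^k$. The average of $x^Sx'^S\rho^k$ over $x,x'$ is the probability that, among $k$ independent uniform indices, exactly those in $S$ occur an odd number of times. Summing over $|S|\le d$ gives (4). This average is at most $2^{1-n}+(1-2/n)^k$, which gives (c).

The distance from the starting point is a Markov chain with steps $\pm1$. Two copies of equal parity cannot cross without meeting, so coupling gives $q_{k+2}(d)\le q_k(d)$. Each of the first $k$ steps decreases the distance with conditional probability at most $k/n$. Hence

$$q_k(d)\le2^k(k/n)^{\lceil(k-d)/2\rceil},\qquad d\le k\le n.$$

For (a), use $k=3,4$. For (b), use $k=Ad,Ad+1$ with $(A-1)(1-\delta)\ge22$. ∎

Put $N_{k,d}=\|Q_dh_k(y)\|$, and call $\psi^>=\psi-\sum_{k\le n^2}c_kh_k$ the tail of $\psi$. Then

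$$\|Q_d\psi(y)\|\le\sum_{k\le n^2}|c_k|N_{k,d}+\|Q_d\psi^>(y)\|,\tag{5}$$

$$EN_{k,d}\le\sqrt{q_k(d)},\qquad E\|Q_d\psi^>(y)\|\le\sqrt{3(n+1)^d2^{-n}}\,\|\psi\|_{L^2(p)}.\tag{6}$$

Define the matrix $S_\psi(v)=\langle xx^{\mathsf T}\psi(v\cdot x)\rangle$.

**LEMMA 2.** *There is a random variable $Z\ge0$ with $EZ\le Cn^{-1/2}$ such that, for every bounded probability density $\psi$,*

$$\|2S_\psi(w)-H\|\le Z+C(1+|w|^2)\int\min(1,|z|)\psi(z)\,dz+C\|Q_2\psi^>(y)\|.\tag{7}$$

PROOF. For a unit vector $\zeta$, the function $(\zeta\cdot x)^2$ has degree at most two and norm at most $\sqrt3$. Thus $\|\langle xx^{\mathsf T}g\rangle\|\le\sqrt3\|Q_2g\|$ for every $g$. This accounts for the tail.

By (3), $|c_k|\le1$. The terms with $3\le k\le n^2$ therefore contribute at most $C\sum_{3\le k\le n^2}N_{k,2}$, whose mean is $O(n^{-1/2})$ by Lemma 1(a),(b). The term $k=1$ vanishes by symmetry.

The coefficients $c_0$ and $c_2$ differ from $\beta/2$ and $-\beta/(2\sqrt2)$ by at most $2\int\min(1,|z|)\psi$. Finally, $\langle xx^{\mathsf T}\rangle=I$ and

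$$\sqrt2\,\langle xx^{\mathsf T}h_2(y)\rangle=2ww^{\mathsf T}+(|w|^2-1)I-2\operatorname{diag}(w_i^2).$$

The last two matrices have expected norm $O(n^{-1/2})$, and are absorbed in $Z$. ∎

**LEMMA 3.** *Fix $0<\theta<1/2$. There are constants $C_0,C$, depending only on $\theta$, such that for $2\le R\le n^\theta$ and $r_R=2^{-n}n^{C_0R^2}$,*

$$E\sup_{|u|\le n^{-\theta}}\frac{|\chi(w+u)-\chi(w)-Hu|}{\max(|u|,r_R)}\le\frac CR.\tag{8}$$

PROOF. Let $r$ range over the at most $n$ numbers $2^{-i}n^{-\theta}\ge r_R$, $i\ge0$, and put $s=r/R$. For any function $\psi$ write $\psi_s(z)=\psi(z/s)/s$. Let $\omega(z)=1/(1+z^2)$, and let $\kappa$ be a fixed even probability density with

$$|\kappa^{(j)}|\le C^{j+1}\omega,\qquad j\ge0.\tag{9}$$

We first prove

$$E\max_r\sup_{|u|\le r}\|S_{\kappa_s}(w+u)-S_{\kappa_s}(w)\|\le C/R.\tag{10}$$

Put $g=u\cdot x/s$, and let $D$ be even. Since $\omega(z+b)\le2(1+b^2)\omega(z)$, Taylor's theorem gives

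$$\Big|\kappa_s(y+u\cdot x)-\sum_{j<D}\frac{g^j}{j!}(\kappa^{(j)})_s(y)\Big|\le\frac{2C^{D+1}}{D!}(g^D+g^{D+2})\,\omega_s(y).$$

For a unit vector $\zeta$ and $j\ge1$, the polynomial $(\zeta\cdot x)^2g^j$ has degree at most $j+2$. Its norm is at most $8(2R\sqrt j)^j$, by the Schwarz inequality and Khintchine's inequality $\langle|v\cdot x|^l\rangle^{1/l}\le\sqrt l\,|v|$. The norm in (10) is therefore at most

$$\sum_{1\le j<D}\Big(\frac{C_1R}{\sqrt j}\Big)^j\|Q_{j+2}(\kappa^{(j)})_s(y)\|+R^2\Big(\frac{C_1R}{\sqrt D}\Big)^D\|Q_{D+4}\omega_s(y)\|\tag{11}$$

for a constant $C_1\ge1$. Let $D$ be the least even integer exceeding $16C_1^2R^2$. The last coefficient is then at most $2^{-D}$. Also $D+4\le n^{\theta+1/2}$, so Lemma 1(b) applies to all the degrees which occur. Split each norm in (11) according to (5).

By (3) and $j$ integrations by parts, the $k$th Hermite coefficient of $(\kappa^{(j)})_s=s^j(\kappa_s)^{(j)}$ has magnitude at most $s^j(k+j)^{j/2}$. Using $q_k\le1$ for $k<A(j+2)$ and Lemma 1(b) for larger $k$, we find

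$$E\sum_{k\le n^2}(k+j)^{j/2}N_{k,j+2}\le(C\sqrt j)^j.$$

This sum does not depend on $r$, and $Rs\le n^{-\theta}$. These terms thus contribute at most $\sum_{j\ge1}(Cn^{-\theta})^j\le C/R$ to (10).

The Hermite coefficients of $\omega_s$ are bounded by $\pi$, and $E\sum_{k\le n^2}N_{k,D+4}\le CD$. Their contribution is at most $CD2^{-D}\le C/R$.

There remain the tails. The functions in (11) have $L^2(p)$ norm at most $C^{D+1}(R/r_R)^{1/2}$. By (6), the expected contribution of all tails, summed over $j$ and $r$, is at most $n^{CR^2}(2^nr_R)^{-1/2}$. This is less than $1/n$ if $C_0$ is large. Hence (10) holds. For the same reason $E\max_r\|Q_2(\kappa_s)^>(y)\|\le1/n$.

We apply (10) to two densities. Let $\kappa$ be an even probability density whose Fourier transform is smooth and supported in $[-1,1]$. It decreases faster than every power, and two integrations by parts in the inversion formula give (9). The density $\tilde\kappa=\kappa*\omega/\pi$ also satisfies (9), because $\omega*\omega\le C\omega$. Moreover $\tilde\kappa\ge c\omega$. From (7) and (10),

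$$E\max_r\sup_{|u|\le r}\|2S_{\kappa_s}(w+u)-H\|\le\frac CR,\qquad E\max_r\sup_{|u|\le r}\|S_{\tilde\kappa_s}(w+u)\|\le C.\tag{12}$$

Put $\sigma(z)=2\int_0^z\kappa_s$. The map $\bar\chi(v)=\langle x\,\sigma(v\cdot x)\rangle$ has derivative $2S_{\kappa_s}(v)$. We have $|\operatorname{Sgn}-\sigma|\le Cs\tilde\kappa_s$, and $|\zeta\cdot x|\le x_1^2+(\zeta\cdot x)^2$. Consequently

$$|\chi(v)-\bar\chi(v)|\le C(r/R)\|S_{\tilde\kappa_s}(v)\|.$$

Given $u$, choose $r$ between $\max(|u|,r_R)$ and twice that number. Integrate the derivative of $\bar\chi$ from $w$ to $w+u$, and apply the last inequality at both ends. Then (8) follows from (12). ∎

### VERTICES NEAR THE SEPARATING PLANE

Below the distance $r_R$, individual vertices matter. Put

$$L=n^{1/600},\qquad k_0=\lfloor n/L^2\rfloor,$$

$$X_+=\{x:w\cdot x>0\},\qquad X(t)=\{x:0<w\cdot x\le t2^{-n}\},\qquad X_*=X(2^L).$$

For vertices $x^1,\dots,x^k$, let $\Gamma_{ij}=x^i\cdot x^j/n$. This is the covariance matrix of the variables $w\cdot x^i$. If the vertices are linearly independent, then $\det(n\Gamma)$ is a positive integer, and

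$$\Pr[x^i\in X(t_i)\text{ for all }i]\le(\det\Gamma)^{-1/2}\prod_i(t_i2^{-n})\le\prod_i(\sqrt n\,t_i2^{-n}).\tag{13}$$

We count minimally dependent $j$-tuples of vertices, $3\le j\le n$, in the manner of Odlyzko [5]. The $j\times n$ matrix of such a tuple has $j-1$ independent columns. They determine, up to a factor, the linear relation among its rows, and all its coefficients are nonzero. By the theorem of Erdős [6], such a relation is satisfied by at most $\binom j{\lfloor j/2\rfloor}\le\frac38 2^j$ sign vectors. The number of tuples is therefore at most

$$2^{nj}n^j(3/8)^{n-j}.\tag{14}$$

**LEMMA 4.** *With probability $1-o(1)$ the following hold.*

(a) *Any $k\le k_0$ distinct points of $X_*$ satisfy $\|\Gamma-I\|\le1/2$.*

(b) *Distinct $x,x'\in X_*$ satisfy $|x\cdot x'|\le L\sqrt n$.*

(c) *If $G$ is a nonempty sum of at most $n^{1/10}$ points of $X_*$, repetitions allowed, then at most $2n^{4/5}$ points $x\in X(nL^7)$ satisfy $|G\cdot x|\le n^{1/4}$.*

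(d) *$|X(8n/L^3)|\le nL^{-5/2}$.*

PROOF. The set $X_*$ contains no antipodal pair. By (14), and (13) applied to $j-1$ points, the expected number of minimally dependent tuples of length at most $k_0$ in $X_*$ is at most $(3/4)^n2^{O(Lk_0)}=o(1)$.

For $k\le cn$, the fraction of all $k$-tuples of vertices with $\|\Gamma-I\|>1/2$ is at most $2e^{-cn}$ [7, Theorem 4.6.1]. By (13), the expected number of linearly independent tuples in $X_*$ which violate (a) is at most $e^{-cn}2^{O(Lk_0)}=o(1)$. This proves (a).

By Hoeffding's inequality and (13), the expected number of pairs violating (b) is at most $2n4^Le^{-L^2/2}=o(1)$. Part (d) follows from $E|X(t)|\le t$.

Suppose that (a) holds and (c) fails. Then $|G|^2\ge n/2$ and $\max|G_i|\le n^{1/10}$. By the Berry-Esseen theorem, a fraction at most $Cn^{-1/4}$ of all vertices satisfy $|G\cdot x|\le n^{1/4}$. Apart from the $k$ distinct summands of $G$, there are $l=\lceil n^{4/5}\rceil$ such vertices in $X(nL^7)$. By (a), the $k+l$ points have $\det\Gamma\ge2^{-k-l}$. There are at most $n^k$ choices of multiplicities. By the first inequality of (13), the expected number of these configurations is at most

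$$\sum_{k\le n^{1/10}}(2n2^L)^k\frac{(Cn^{3/4}L^7)^l}{l!}\le2^{O(Ln^{1/10})}(CL^7n^{-1/20})^l=o(1).\qquad∎$$

Let $\mathcal T$ be the set of numbers $2^{L-i}\ge nL^3$, $i=0,1,\dots$.

**LEMMA 5.** *With probability $1-o(1)$, uniformly for $t\in\mathcal T$,*

$$\Big\|\frac1t\sum_{X(t)}xx^{\mathsf T}-\frac H2\Big\|=o(1),\qquad\Big|\sum_{X(t)}x\Big|=o(t/L),\tag{15}$$

*and $|X(t)|\le t$ for every real $t\in[nL^3,2^L]$.*

PROOF. Put $s=t2^{-n}$. Apply (4), with $d=1$, to the odd part of the uniform density on $(0,s]$. By (3), its Hermite coefficients have magnitude at most $s\sqrt{k+1}$. Its squared $L^2(p)$ norm is at most $1/s$. Lemma 1(c) gives

$$E\Big|\frac1t\sum_{X(t)}x\Big|^2\le s^2(n^2+1)^2+\frac{3(n+1)}t\le\frac{Cn}t.$$

The probability that this length exceeds $L^{-5/4}$ for some $t\in\mathcal T$ is thus $O(L^{-1/2})$. This is the second assertion of (15).

For $t=2^L$, the first assertion follows from (6) and (7), applied to the uniform density on $(0,s]$. For smaller $t$, put

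$$\psi=1_{(0,s]}-t2^{-L}1_{(0,2^{L-n}]},\qquad\Delta=\sum_x\psi(w\cdot x)xx^{\mathsf T}.$$

Then $|\psi|\le1$, $\int\psi=0$ and $\int|\psi|\le2s$. We shall show that, for $\nu=2400$,

$$E\operatorname{tr}\Delta^\nu\le Cn(nt)^{\nu/2}.\tag{16}$$

It follows that $\Pr[\|\Delta\|>t/L]\le CnL^{-\nu/2}=C/n$. Since $|\mathcal T|\le L$, this gives (15).

Expand the trace, and group the $\nu$-tuples of vertices by their pattern of coincidences. A pattern with $k$ distinct vertices, of multiplicities $b_1,\dots,b_k$, contributes

$$n^\nu\sum_{x^1,\dots,x^k\ \mathrm{distinct}}\Pi(\Gamma)\,E\prod_i\psi(w\cdot x^i)^{b_i}.\tag{17}$$

Here $\Pi$ is a monomial in the off-diagonal entries of $\Gamma$. Its factors are the edges of a connected multigraph on $k$ points.

Tuples containing an antipodal pair contribute zero. Any other dependent tuple, of rank $r<k$, contains a basis and one more vertex which together include a minimally dependent set of size at least three. The span of the basis contains at most $2^r$ vertices. By (14), there are at most $n^C2^{nr}(3/4)^n$ such tuples. By (13), applied to the basis, they contribute at most $2^{O(L)}(3/4)^n=o(1)$ in magnitude.

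For an independent tuple, $\|\Gamma^{-1}\|\le n^C$. The joint density of the $w\cdot x^i$ on $[0,2^{L-n}]^k$ is therefore $(2\pi)^{-k/2}(\det\Gamma)^{-1/2}(1+O(2^{-n}))$. Up to $o(1)$, expression (17) equals

$$n^\nu2^{nk}(2\pi)^{-k/2}\,Y\prod_i\int\psi^{b_i},\tag{18}$$

where $Y$ is the average of $\Pi(\Gamma)(\det\Gamma)^{-1/2}$ over all $k$-tuples, dependent ones being counted as zero.

We claim that $|Y|\le Cn^{1-k}$. Replace $(\det\Gamma)^{-1/2}$ by its Taylor polynomial of degree $3\nu$ in the off-diagonal entries. The error is $O(n^{-\nu})$ when these entries all have magnitude at most $n^{-1/3}$. The other tuples form a fraction at most $Ce^{-n^{1/3}/2}$, and on them the error is at most $n^C$.

It remains to average a bounded number of monomials, each given by a connected multigraph with $l\le4\nu$ edges. Such an average is the fraction of colorings of the edges by $n$ colors in which every point meets every color an even number of times. The nonempty color classes are then disjoint, hence independent, elements of the cycle space modulo 2. That space has dimension $l-k+1$, so at most that many colors are used. The fraction is at most $Cn^{l-k+1}/n^l$, proving the claim.

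Expression (18) vanishes if some $b_i=1$. Otherwise $k\le\nu/2$, and its magnitude is at most $Cn^{\nu+1}(t/n)^k$. This proves (16).

Finally, taking traces in (15) gives $|X(t)|\le(\beta/2+o(1))t$ on $\mathcal T$. Since $\beta<1$, rounding $t$ up to an element of $\mathcal T$ gives the last assertion. ∎

For the rest of this section, assume the conclusions of Lemma 4. Cutting a set $V\subset X_*$ into pieces of size at most $k_0$ shows that, for any vector $U$ and numbers $c_x$,

$$\sum_V(U\cdot x)^2\le(2n+3L^2|V|)|U|^2,\qquad\Big|\sum_Vc_xx\Big|^2\le(2n+3L^2|V|)\sum_Vc_x^2.\tag{19}$$

Let $\tau>0$ satisfy $\tau\ge3L|U|$, and take $V=\{x\in X_*:|U\cdot x|\ge\tau\}$. The term $3L^2|V||U|^2$ is then at most one third of $\sum_V(U\cdot x)^2$. Hence

$$\tau^2|V|\le\sum_V(U\cdot x)^2\le3n|U|^2.\tag{20}$$

Let $W=2^{n-1}\lambda w$, where $1/2\le\lambda\le1$. Then

$$W\cdot x\le t/2\ \text{ on }X(t),\qquad W\cdot x>t/4\ \text{ on }X_+\setminus X(t).\tag{21}$$

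If $|z-W|\le2^{L/2}$, it follows that $z\cdot x>2n$ on $X_+\setminus X_*$. All iterates and comparison points below lie in this ball, so the vertices outside $X_*$ may be ignored. Define

$$V(z)=\{x\in X_+:z\cdot x\le0\},\qquad G(z)=\sum_{V(z)}e_xx,\qquad e_x=1-\operatorname{Sgn}(z\cdot x)\in\{1,2\}.$$

If $z^*\cdot x\ge\gamma$ on $X_+$, then for $a>0$,

$$|z+aG(z)-z^*|^2\le|z-z^*|^2-2a\gamma\sum_{V(z)}e_x+a^2|G(z)|^2.\tag{22}$$

**LEMMA 6.** *Assume the conclusions of Lemma 4. Let $|z-W|\le n^2$, $0<\gamma\le n$ and $0<K\le n/(200L^2)$, and suppose that*

$$\sum_{X_+}(2\gamma-z\cdot x)_+^2\le K\gamma^2.\tag{23}$$

*Then there is a $z^*$ with $|z^*-z|^2\le4K\gamma^2/n$ and $z^*\cdot x\ge\gamma$ on $X_+$. Moreover, the iteration $z'\mapsto z'+\frac\gamma{4n}G(z')$, started at $z$, reaches a realization within $16K$ steps.*

PROOF. Put $F(z')=\big(\sum_{X_+}(\gamma-z'\cdot x)_+^2\big)^{1/2}$, and let $z^*$ minimize $F(z')+\frac12\sqrt n\,|z'-z|$. Comparison with $z'=z$ gives the bound on $|z^*-z|$.

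A point with $z^*\cdot x<\gamma$ has either $z\cdot x<3\gamma/2$ or $|(z^*-z)\cdot x|\ge\gamma/2$. There are at most $4K$ points of the first kind, by (23). There are at most $48K$ of the second, by (20), which applies because $K\le n/(144L^2)$.

If $F(z^*)>0$, the gradient of $F$ at $z^*$ is therefore a combination of at most $52K\le k_0$ points of $X_*$, and the squares of its coefficients sum to one. By Lemma 4(a), its length is at least $\sqrt{n/2}>\frac12\sqrt n$. This contradicts minimality, so $F(z^*)=0$.

Now let $|z'-z^*|^2\le4K\gamma^2/n$. By (20) with $\tau=\gamma$, we have $|V(z')|\le12K\le k_0$. Hence $|G(z')|^2\le2n\sum e_x^2\le4n\sum e_x$. By (22), each step with $V(z')$ nonempty reduces $|z'-z^*|^2$ by at least $\gamma^2/(4n)$. ∎

### ITERATIVE PROCEDURE

We begin with the procedure exactly as it stands in the main theorem of [1].

**THEOREM 1.** *Let $\phi=\operatorname{Sgn}(w\cdot x)$ have Gaussian weights, and let $a_m=1$. For every $\epsilon>0$ there is a constant $B$ such that, for large $n$, the following holds with probability at least $1-\epsilon$. Whenever*

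$$(2+\epsilon)n/\log_2n\le m\le2^{n/2},\tag{24}$$

*the function $\operatorname{Sgn}f_m$ differs from $\phi$ at no more than $n^B$ vertices.*

PROOF. Choose $0<\theta<1/2$ with $1/\theta<2+\epsilon$. Put $R_0=n^\theta$ and $\eta=n^{-\theta}\log n$, and let $2\le R\le\log n$. Apply Lemma 3 and Markov's inequality with both $R_0$ and $R$. With probability at least $1-C/R-o(1)$, all $|u|\le n^{-\theta}$ satisfy

$$|\chi(w+u)-\chi(w)-Hu|\le\min\{\eta\max(|u|,r_{R_0}),\ \tfrac18\max(|u|,r_R)\}.\tag{25}$$

The Hermite expansion of Sgn consists of $\beta h_1$ and terms of degree at least three. By Lemma 1(a), $E|\chi(w)-\beta w|^2\le C/n$. We may thus also assume that $|v_0-\beta w|$ and $\big||w|-1\big|$ are at most $n^{-1/2}\log n$.

Write $v_m=\lambda_m(w+u_m)$ with $u_m\perp w$. Both $|\lambda_0-\beta|$ and $|u_0|$ are $O(n^{-1/2}\log n)$. Suppose inductively that $|\lambda_m-\beta|\le\eta$ and $|u_m|\le n^{-\theta}$. Since $\chi(v_m)=\chi(w+u_m)$ and $Hu_m=\beta u_m$, equation (2) becomes

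$$v_{m+1}=\lambda_mw+(\lambda_m-\beta)u_m-\xi_m,$$

where $|\xi_m|$ is bounded by (25). The coefficient of $u_m$ is small because the starting value $P\phi$ has just the length suited to unit gain. We obtain $|\lambda_{m+1}-\lambda_m|\le2|\xi_m|$, $\lambda_{m+1}\ge1/2$, and

$$|u_{m+1}|\le\min\{4\eta\max(|u_m|,r_{R_0}),\ \tfrac12\max(|u_m|,r_R)\}.\tag{26}$$

By the second bound, the sum of the $|\xi_j|$ for $j\le m\le2^{n/2}$ is $O(|u_0|+2^{n/2}r_R)=o(\eta)$. This completes the induction.

By the first bound in (26), $|u_m|\le r_{R_0}$ after $(1/\theta+o(1))n/\log_2n$ steps. By the second, $O(n^{2\theta}\log n)=o(n/\log n)$ further steps reduce it to $r_R$. Throughout (24), therefore,

$$1/2\le\lambda_m\le1,\qquad|u_m|\le r_R.\tag{27}$$

An error can then occur only where $|w\cdot x|\le\sqrt n\,r_R$. The expected number of such vertices is at most $n^{C_0R^2+1/2}$. Take for $R$ a constant with $C/R\le\epsilon/2$, and put $B=C_0R^2+1$. ∎

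Define the margin of $\phi$ by $\mu=\max_{|v|=1}\min_x\phi(x)\,v\cdot x/\sqrt n$. Estimate (25) has the following consequence.

**COROLLARY 1.** *For Gaussian weights, $\mu\le2^{-n+o(n)}$ with probability $1-o(1)$. Suppose that a procedure, possibly randomized, learns nothing about $\phi$ except at most one vertex and its value at each step, however these vertices are selected. Then, for fixed $\epsilon>0$, it finds a realization within $(1-\epsilon)n$ steps with probability $o(1)$.*

PROOF. Take $R=\log n$, so that $r_R=2^{-n+o(n)}$ and (25) holds with probability $1-o(1)$. If $u\perp w$ and $|u|=r_R$, then $\chi(w+u)\ne\chi(w)$, since $\beta>1/8$. The realizations form a convex cone containing $w$, so they all lie within angle $2r_R$ of $w$. This cone contains an open ball of radius $\mu$ about a unit vector, whence $\mu\le2r_R$.

Fix the internal randomness of the procedure. Within $m$ steps it has at most $2^{(n+2)m}$ possible outputs. Each is within angle $2r_R$ of $w$ with probability at most $(Cr_R)^{n-1}=2^{-n^2+o(n^2)}$. ∎

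The errors left by Theorem 1 can be removed by lowering the gain twice.

**THEOREM 2.** *Fix $\epsilon>0$, and put $m_1=\lceil(2+\epsilon)n/\log_2n\rceil$ and $T=\lceil n^{599/600}\rceil$. For an integer $m_2$ with $m_1<m_2\le m_1+T$, let*

$$a_m=\begin{cases}1,&m<m_1,\\ n^{-1/50},&m_1\le m<m_2,\\ n^{-4/5},&m\ge m_2.\end{cases}\tag{28}$$

(a) *For every subspace $M$ and every Boolean function $\phi$ which is the sign of an element of $M$, procedure (1) terminates with $\operatorname{Sgn}f_m=\phi$.*

(b) *Let $M$ be the space of linear functions, and let $\phi$ have Gaussian weights. There is a choice of $m_2$, depending only on $n$ and $\epsilon$, for which (1) terminates in a realization within $m_1+2T$ steps with probability $1-o(1)$. All but a fraction $o(1)$ of the values of $m_2$ have this property.*

PROOF. Part (a) is the argument of [1]. Let $\phi=\operatorname{Sgn}g$ with $g\in M$. As long as errors remain, $\langle gf_m\rangle\ge2^{-n}\min|g|\sum_{k<m}a_k$, whereas $\|f_m\|^2\le1+4\sum_{k<m}a_k^2$. The gain is eventually a positive constant, so these bounds conflict for large $m$.

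For (b), assume the conclusions of Lemmas 4 and 5, and (27) at $m=m_1$ with $R=\log n$. Together these have probability $1-o(1)$. Put

$$z_m=2^{n-1}v_m,\qquad W=2^{n-1}\lambda_{m_1}w,\qquad U_m=z_m-W,$$

and write $V_m=V(z_m)$, $G_m=G(z_m)$. Pairing $x$ with $-x$ in (2) gives

$$z_{m+1}=z_m+a_mG_m.$$

We have $U_{m_1}\perp w$ and $|U_{m_1}|\le2^{L/2}$.

Consider the auxiliary run which keeps the gain $a=n^{-1/50}=L^{-12}$ for $m_1\le m\le n^2$. It agrees with (28) up to $z_{m_2}$. We shall show that, at all but $o(T)$ of the times in $(m_1,m_1+T]$, it has either terminated or reached a point to which Lemma 6 applies.

*Step 1: approach to $W$.* Put $\rho_0=nL^5$. Suppose that $\rho=|U_m|\le2^{L/2}$ and $|U_m\cdot w|\le1$, and put $\bar\rho=\max(\rho,\rho_0)$.

By (21), a point of $V_m$ outside $X(12L\bar\rho)$ has $|U_m\cdot x|\ge3L\bar\rho$. Lemma 5 and (20) give $|V_m|\le13L\bar\rho$. By (19),

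$$|G_m|^2\le CL^3\bar\rho\,|V_m|\le CL^4\bar\rho^2.\tag{29}$$

If $\rho\ge\rho_0$, choose $t\in\mathcal T$ with $\rho/(50L)<t\le\rho/(25L)$. By (15), $\sum_{X(t)}(U_m\cdot x)^2\ge t\rho^2/3$. By (20), the terms with $|U_m\cdot x|\ge3L\rho$ contribute at most $3n\rho^2$. Hence $\sum_{X(t)}|U_m\cdot x|\ge t\rho/(10L)$. The second part of (15) now gives

$$\sum_{X(t)}(-U_m\cdot x)_+\ge\frac{t\rho}{25L}.$$

At most $t$ points of $X(t)$ lie outside $V_m$, and by (21) each contributes at most $t/2$. Also $U_m\cdot x<0$ throughout $V_m$. Thus

$$-U_m\cdot G_m\ge\frac{t\rho}{25L}-\frac{t^2}2\ge\frac{\rho^2}{(50L)^2}.$$

Together with (29), this yields

$$|U_{m+1}|^2\le\rho^2(1-caL^{-2}+Ca^2L^4)\le\rho^2(1-cL^{-14}).$$

If instead $\rho<\rho_0$, then (29) gives $|U_{m+1}|\le2\rho_0$. In either case $|w\cdot G_m|\le2^{2L+1-n}$, so both suppositions persist for $n^2$ steps. Therefore

$$|U_m|\le2nL^5\quad\text{for }m\in\mathcal I=\{m:m_1+L^{16}\le m\le n^2\}.\tag{30}$$

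*Step 2: the total number of errors.* By Lemma 4(d) and (21), condition (23) holds with $z=W$, $\gamma=n/L^3$ and $K=4nL^{-5/2}$. Lemma 6 supplies a $z^*$ with $|z^*-W|\le n$. For $m\in\mathcal I$, inequalities (22) and (29) show that a step reduces $|z_m-z^*|^2$ by at least

$$(2nL^{-15}-CnL^{-16})|V_m|\ge nL^{-15}|V_m|.$$

At the start of $\mathcal I$ we have $|z_m-z^*|\le3nL^5$. Hence

$$\sum_{m\in\mathcal I}|V_m|\le9nL^{25}.\tag{31}$$

Cut $\mathcal I\cap(m_1,m_1+T]$ into blocks of $\lceil L^{12}\rceil$ consecutive times, discarding any remainder. Call a block light if the sum of $|V_m|$ over it is at most $L^{39}$. By (31), at most $9nL^{-14}$ blocks are not light. Since $T\ge n/L$, all but $o(T)$ of the times in $(m_1,m_1+T]$ lie in light blocks.

*Step 3: the size of the errors.* Let $d_m=\max_{X_+}(-z_m\cdot x)_+$. By Lemma 4(b), for $x\in X_*$,

$$z_{m+1}\cdot x\ge z_m\cdot x+an\,1_{V_m}(x)-2aL\sqrt n\,|V_m|.$$

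Consequently

$$d_{m+1}\le(d_m-an)_++2aL\sqrt n\,|V_m|.\tag{32}$$

At the start of $\mathcal I$, (30) gives $d_m\le2n^{3/2}L^5$. Summing (32) and using (31), we find that $d_m>an$ for at most $CL^{26}\sqrt n=o(T)$ times in $\mathcal I$. Thus all but $o(T)$ of the times $m\in(m_1,m_1+T]$ share a light block with $m-1$ and have $d_{m-1}\le an$. At these times

$$|V_m|\le L^{39},\qquad d_m\le2L^{28}\sqrt n.\tag{33}$$

*Step 4: vertices which are barely correct.* From now on let $\gamma=4n^{1/5}$, and put

$$J_m=\{x\in X(nL^7):|z_m\cdot x|\le2\gamma\}.$$

Let $m<m'$ lie in one light block, with $V_m$ nonempty. Then $G=(z_{m'}-z_m)/a$ is a nonempty sum of at most $2L^{39}\le n^{1/10}$ points of $X_*$. On $J_m\cap J_{m'}$ we have $|G\cdot x|\le4\gamma/a\le n^{1/4}$. By Lemma 4(c), $|J_m\cap J_{m'}|\le2n^{4/5}$.

Sum over the times in the block at which $V_m$ is nonempty. By inclusion and exclusion,

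$$\sum|J_m|\le|X(nL^7)|+\lceil L^{12}\rceil^2n^{4/5}\le2nL^7.$$

At most $2L^{11}$ of these times, a fraction at most $2/L$ of the block, have $|J_m|>n/L^4$.

A point $x\in X_+\setminus X(nL^7)$ with $z_m\cdot x\le2\gamma$ has $|U_m\cdot x|\ge nL^7/5$, by (21). By (20) and (30), there are at most $300n/L^4$ such points.

*Step 5: termination.* At all but $o(T)$ of the times $m\in(m_1,m_1+T]$, either $V_m$ is empty or, by (33) and Step 4,

$$\sum_{X_+}(2\gamma-z_m\cdot x)_+^2\le4\gamma^2\frac{301n}{L^4}+L^{39}(3L^{28}\sqrt n)^2\le\frac{n\gamma^2}{L^3}.$$

Let $m_2$ be such a time. In the first case the procedure has terminated. In the second, Lemma 6 applies with $K=n/L^3$, and its gain $\gamma/(4n)=n^{-4/5}$ is the last gain in (28). The procedure terminates by step $m_2+16n/L^3\le m_1+2T$.

The probability of failure, averaged over the $T$ values of $m_2$, is therefore $o(1)$. Part (b) follows from Markov's inequality. ∎

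Theorem 2 does not single out a value of $m_2$, although a random one will do. A fully explicit choice of gains is only a little slower.

**COROLLARY 2.** *For Gaussian weights, let $a_m=1$ for $m<m_1$ and $a_m=n^{-1/50}$ thereafter. With probability $1-o(1)$, procedure (1) terminates in a realization within $10n^{25/24}$ steps.*

PROOF. This is the auxiliary run. By (31), at most $9n^{25/24}$ times in $\mathcal I$ have $V_m$ nonempty. ∎

### CONCLUSION

Some exceptional set of weights is unavoidable in Theorem 2(b). Let $\phi=\operatorname{Sgn}((n-2)x_1+x_2+\dots+x_n)$, which differs from $x_1$ only at $\pm x^*$, where $x^*=(-1,1,\dots,1)$. Put $\tau_m=2^{2-n}(1+\sum_{k<m}a_k)$. As long as $\tau_m<1/n$, we have $f_m=x_1+\tau_m\,x^*\cdot x$ and $\operatorname{Sgn}f_m=x_1$. With gains in $[0,1]$ this function therefore needs at least $2^{n-2}/n-1$ steps.

Procedure (1) is a batch form of the perceptron. For $N$ points with margin $\mu$, a recent bound for batch perceptrons is $O(N/\mu^2)$ steps [8]. Acceleration gives $O(\sqrt{\log N}/\mu)$ [9], and [10] gives an account of later methods whose cost is a power of $1/\mu$. By Corollary 1, all such bounds are exponential in $n$ for Gaussian weights. Cutting-plane bounds of the form $n\log(1/\mu)$ are at least quadratic. De, Diakonikolas, Feldman and Servedio [11] use a related iteration to approximate any threshold function from its Chow parameters, in time quasipolynomial in the reciprocal of the error.

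The closest fast convergence results concern one-bit compressed sensing [12, 13, 14]. There the same correction is applied to independent Gaussian sample points, and the iterates are shown to approach a neighborhood of the true direction. Lemma 3 plays the part of the approximate invertibility conditions of [12, 13]. Its proof is different, since here the $2^n$ points are fixed and only $n$ numbers are random.

Inequality (22) is the basic inequality of the relaxation method of Agmon [15] and of Motzkin and Schoenberg [16]. Lemmas 4 and 5 are guided by the local random energy picture of number partitioning [17], in which a fixed number of the vertices nearest to a random plane behave like independent ones. Lemma 4(a) is a restricted isometry property in the sense of Candès and Tao [18], and Lemma 5 uses the trace method of random matrix theory.

Our estimates are asymptotic and say nothing numerical for small $n$. We have not shown that the order $n/\log n$ is the least possible for (1), or that unit gain alone reaches an exact realization in polynomially many steps. Nor do the theorems treat the distribution which gives every threshold function equal probability.
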